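# NEARLY TIGHT FOREST COMPLEXITY OF MODULAR ADDITION FOR EVERY MODULUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-based models can be enlarged in depth, by feeding one tree's prediction to the next, or in width, by letting many trees vote. Adding $m$ inputs modulo $p$ separates the two. A cascade needs $O(mp^2)$ leaves, while a recent theorem shows that a forest needs $2^{\Omega(\sqrt m)}$ leaves if $p$ is even and the error is a constant below $1/2$. Odd moduli were left open, and no upper bound for forests was given. We prove a stretched-exponential lower bound for every modulus and every fixed advantage over random guessing. For errors $e^{-m}\le\epsilon\le1/3$, we show that the logarithm of the optimal forest size is $\Omega(\sqrt{m\ln(1/\epsilon)}+\ln p)$, with a constant independent of $p$. We also construct forests that match this exponent within a factor $(\log m)^{1/2+o(1)}$. At zero error the bounds meet: the optimal forest has $2^{\Theta(m+\log p)}$ leaves, against $p^m$ for a single tree.

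## 1 INTRODUCTION

Random forests combine trees by voting (Breiman, 2001), and deep forests also pass predictions between layers (Zhou & Feng, 2019). Counting leaves puts both designs on a common scale. Lyu et al. (2024) made this comparison for binary targets of parity type.

The closest work to ours is Anonymous (2026), which treats the $p$-class problem of adding $m$ uniform inputs modulo $p$. Its Theorem 5 computes this target with a cascade of $(m-1)p^2$ leaves. Its Theorem 7 states that, for even $p$ and $\epsilon<1/2$, a forest with error at most $\epsilon$ has at least
$$\frac{1-2\epsilon}{8}\,2^{\frac{1-2\epsilon}{12}\sqrt m}\tag{1}$$
leaves. The proof embeds parity through the element $p/2$ of $\mathbb Z_p$, and odd moduli are posed as an open problem. The reduction to two labels also stops at error $1/2$, although random guessing has error $1-1/p$. We therefore ask two questions.

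*Are forests large for every modulus and every accuracy above chance?*

*What is their actual size, as a function of the dimension, the modulus and the error?*

We make three contributions, the first two of which appear in Table 1.

- We prove lower bounds for all $p\ge2$ and all $\epsilon<1-1/p$, which settles the problem of odd moduli. The constants are absolute, so $p$ may grow arbitrarily with $m$. The exponent rises from $\sqrt m$ to $m$ as the error decreases.
- We construct forests that nearly attain these bounds. For exponentially small error, including zero error, the exponent is optimal up to a constant factor.
- We locate the moduli for which cascades are superpolynomially smaller than forests. At zero error, this happens precisely when $\ln p=o(m)$.

**Table 1:** Logarithm of the optimal number of forest leaves. Here $\alpha=1-\epsilon$, $\eta=\alpha-1/p$ and $t=\min\{m,\ln(1/\epsilon)\}$. The factor $\gamma_p(u)$ is $O_p(\sqrt{\log 2u})$, and is at most $(\log u)^{1/2+o(1)}$ uniformly in $p$.

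| Error | Anonymous (2026) | Lower bound (Theorem 4) | Upper bound (Theorem 5) |
|---|---|---|---|
| $1/3\le\epsilon<1-1/p$ | $\Omega_\epsilon(\sqrt m)$ for even $p$, $\epsilon<1/2$ | $\Omega(\alpha\eta\sqrt m+\ln(\alpha mp))$ | $O(\gamma_p(m)\,\eta\sqrt m+\ln(mp))$ |
| $0<\epsilon\le1/3$ | $\Omega(\sqrt m)$ for even $p$ | $\Omega(\sqrt{mt}+\ln p)$ | $O(\gamma_p(m/t)\sqrt{mt}+\ln p)$ |
| $\epsilon=0$ | $\Omega(\sqrt m)$ for even $p$ | $\Omega(m+\ln p)$ | $O(m+\ln p)$ |

## 2 RELATED WORK

**Voting polynomials.** Aspnes et al. (1991) bound the agreement of a low-degree polynomial threshold function with parity. They multiply by the square of a polynomial that vanishes on all errors, and Lemma 11 adapts this device. Their binomial-tail estimate is also the origin of the scale $\sqrt{m\ln(1/\epsilon)}$ for parity. Our construction borrows their idea of placing roots near the mean of the input sum. Barrington & Straubing (1994) extended the method to fixed moduli through complex polynomials, obtaining a constant fraction of errors for constant-depth circuits of size $2^{m^{o(1)}}$ with few majority gates. For exact parity, exponential lower bounds are known for thresholds of conjunctions (Basu et al., 2007) and for forests (Lyu et al., 2024).

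**Sensitivity of threshold functions.** OpenAI (2026) proved that a degree-$d$ threshold function of $m$ bits has average sensitivity at most $8d\sqrt m$. Applying this to all pairwise vote differences offers another route to fixed odd moduli. That route loses a power of $p$ in the exponent and gains nothing as $\epsilon\to0$. We do not use this theorem.

**Random partitions and sampling.** Kindler et al. (2008) and Alon & Klartag (2009) partition a torus by random translates of a set with small boundary. Lemma 10 uses their scheme in the frequency domain, with a random Riesz product adapted to the binary length of frequencies. Lemma 9 is a multi-class form of the sampling argument of Bruck & Smolensky (1992).

## 3 PRELIMINARIES

We use the model of Anonymous (2026). Let $m\ge1$ and $p\ge2$, and identify $\mathbb Z_p$ with the ordered set $\{0,\dots,p-1\}$. The input $x$ is uniform on $\mathbb Z_p^m$, and the target is $c(x)=\sum_i x_i\bmod p$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript indicates otherwise.

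**Definition 1 (Trees, forests and cascades).** *A tree branches on tests $x_i\le j$ and has a label in $\mathbb Z_p$ at each leaf. A forest is a nonempty finite list of trees. It returns a most frequent vote, chosen uniformly in case of a tie. A cascade is a sequence of trees, each of which may also test the output of its predecessor, and it returns the last output. The classes of forests and cascades are $\mathcal H_{\rm F}$ and $\mathcal H_{\rm C}$.*

**Definition 2 (Approximation complexity).** *$\mathcal C(\mathcal H,\epsilon)$ is the least total number of leaves of a model $h\in\mathcal H$ with $\Pr[h(x)\ne c(x)]\le\epsilon$. The probability includes tie-breaking.*

A *rectangle* is a product of intervals of $\{0,\dots,p-1\}$. The inputs reaching a leaf form a rectangle, which suggests the following measure.

**Definition 3 (Rectangle norm).** *For $f:\mathbb Z_p^m\to\mathbb R$, let $\|f\|_\square$ be the minimum of $\sum_R|w_R|$ over all expansions $f=\sum_Rw_R\mathbb I_R$ into indicators of rectangles.*

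Since rectangles are closed under intersection, $\|fg\|_\square\le\|f\|_\square\|g\|_\square$. Throughout the paper we write
$$\alpha=1-\epsilon,\qquad \eta=\alpha-1/p,\qquad t=\min\{m,\ln(1/\epsilon)\},$$
with $t=m$ when $\epsilon=0$. Thus $\alpha$ is the accuracy and $\eta$ is the advantage over chance.

## 4 MAIN RESULTS

Subsection 4.1 states the lower bound and Subsection 4.2 the upper bound. Subsection 4.3 compares forests with cascades.

### 4.1 Approximation Complexity Lower Bound for Every Modulus

When $p$ is odd, there is no subgroup of order two on which the target becomes parity. We instead compare two residue classes directly, and show that functions of small rectangle norm cannot tell them apart by their signs.

**Theorem 4.** *The following hold for all $m\ge1$ and $p\ge2$.*

1. *If $0\le\epsilon<1-1/p$, then*
$$\ln\mathcal C(\mathcal H_{\rm F},\epsilon)=\Omega\big(\alpha\eta\sqrt m+\ln(\alpha mp)\big).$$
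2. *If $0\le\epsilon\le1/3$, then*
$$\ln\mathcal C(\mathcal H_{\rm F},\epsilon)=\Omega\big(\sqrt{mt}+\ln p\big).$$

For $\epsilon<1/2$ we have $\alpha\eta\ge(1-2\epsilon)/4$. The first conclusion therefore extends Eq. (1) to every modulus, although with a much smaller numerical constant. It also covers errors above $1/2$. For example, $1\%$ accuracy requires $2^{\Omega(\sqrt m)}$ leaves for all $p\ge200$ simultaneously. The second conclusion improves the order of the exponent in Eq. (1) whenever $\epsilon\to0$ as $m\to\infty$.

The proof has three steps. First, we measure a Fourier frequency by the total number of binary digits of its entries. After a random restriction, a function of rectangle norm $W$ is concentrated on frequencies with $O(\ln W)$ digits. This notion of degree is what keeps the constants independent of $p$.

Second, we choose one frequency from each of many lines in direction $(1,\dots,1)$, in a way that is stable under perturbations with few digits. If a low-degree function separated two residue classes too well, some combination $F$ of the chosen characters would vanish on all its errors. Weighting by $|F|^2$ would then give it opposite signs on average on the two classes, whereas stability forces the two averages to be equal.

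Third, we pass from two labels to many by considering a vote among $O(1/\alpha)$ labels. Appendix B contains the full argument.

### 4.2 Approximation Complexity Upper Bound for Every Modulus

The integer sum of the inputs usually lies in a window of $O(\sqrt m)$ periods, regardless of $p$. A forest only has to be correct there. For $u\ge1$, define
$$\gamma_p(u)=\sqrt{\Lambda\log_2\big(1+\min\{p,\Lambda\}\big)}\quad\text{with}\quad\Lambda=\log_2(2u).$$

**Theorem 5.** *The following hold for all $m\ge1$ and $p\ge2$.*

1. *If $1/3\le\epsilon<1-1/p$, then*
$$\ln\mathcal C(\mathcal H_{\rm F},\epsilon)=O\big(\gamma_p(m)\,\eta\sqrt m+\ln(mp)\big).$$
2. *If $0\le\epsilon\le1/3$, then*
$$\ln\mathcal C(\mathcal H_{\rm F},\epsilon)=O\big(\gamma_p(m/t)\sqrt{mt}+\ln p\big).$$

For fixed $p$, Theorems 4 and 5 determine the exponent within a factor $O_p(\sqrt{\log 2m})$ at every error below chance. In particular, the power $1/2$ of $m$ in Eq. (1) is optimal at fixed positive error.

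Theorem 5 also shows that width helps at zero error. An exact single tree needs $p^m$ leaves, because neighboring inputs have different labels. An exact forest needs only $2^{O(m)}p^{O(1)}$.

To prove the theorem, we give label $r$ a score that vanishes when the sum equals a point of the window congruent to $r$, and is negative otherwise. Removing multiples of $p$ inside short blocks of coordinates narrows the window. We then sample trees from the rectangle expansions of the scores. The details are in Appendix C.

### 4.3 The Range of Depth Separation

Let $m\to\infty$ and $p=p(m)$. We say that *depth separation holds at error $\epsilon$* if $\ln\mathcal C(\mathcal H_{\rm F},\epsilon)/\ln\mathcal C(\mathcal H_{\rm C},\epsilon)\to\infty$.

**Corollary 6.**

1. *We have $\ln\mathcal C(\mathcal H_{\rm F},0)=\Theta(m+\ln p)$. Depth separation holds at error zero if and only if $\ln p=o(m)$.*
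2. *For fixed $0<\epsilon\le1/3$, depth separation holds if $\ln p=o(\sqrt m)$ and fails if $\ln p\ge\sqrt{m\ln m\ln\ln m}$.*

*Proof.* For $m\ge2$, Theorem 5 of Anonymous (2026) gives $\mathcal C(\mathcal H_{\rm C},0)\le(m-1)p^2$. Together with Lemma 8, this yields $\ln\mathcal C(\mathcal H_{\rm C},\epsilon)=\Theta(\ln(mp))$ for $\epsilon\le1/3$. Now apply the second conclusions of Theorems 4 and 5, noting that $\gamma_p(1)=1$. □

## 5 CONCLUSION AND FUTURE WORK

**Conclusion.** Modular addition is hard for forests at every modulus and every fixed advantage over chance. For $\epsilon\le1/3$, the logarithm of the optimal forest size is $\sqrt{mt}+\ln p$, up to a factor $O(\gamma_p(m/t))$.

**Future work.** We have not removed the factor $\gamma_p$. When $p$ is large and the accuracy tends to zero, our bounds also differ by up to a further factor $1/\alpha$. Finally, the lower bound uses the integrality of vote counts, so arbitrary real voting weights would need an additional argument.

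## REFERENCES

Noga Alon and Bo'az Klartag. Economical toric spines via Cheeger's inequality. *Journal of Topology and Analysis*, 2009. arXiv:0809.3169.

Anonymous. Depth separations for multi-class tree cascades via modular addition. Submission to ICLR 2027, 2026.

James Aspnes, Richard Beigel, Merrick Furst, and Steven Rudich. The expressive power of voting polynomials. In *STOC*, pp. 402–409, 1991.

David A. Mix Barrington and Howard Straubing. Complex polynomials and circuit lower bounds for modular counting. *Computational Complexity*, 4:325–338, 1994.

Saugata Basu, Nayantara Bhatnagar, Parikshit Gopalan, and Richard J. Lipton. Polynomials that sign represent parity and Descartes' rule of signs. arXiv:math/0702773, 2007.

Leo Breiman. Random forests. *Machine Learning*, 45(1):5–32, 2001.

Jehoshua Bruck and Roman Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM Journal on Computing*, 21(1):33–42, 1992.

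Guy Kindler, Ryan O'Donnell, Anup Rao, and Avi Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.

Shen-Huan Lyu, Jin-Hui Wu, Qin-Cheng Zheng, and Baoliu Ye. The role of depth, width, and tree size in expressiveness of deep forest. In *ECAI*, pp. 2042–2049, 2024.

OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.

Zhi-Hua Zhou and Ji Feng. Deep forest. *National Science Review*, 6(1):74–86, 2019.

## A PRELIMINARIES

Table 2 collects the notation used in the proofs. Three elementary lemmas follow it.

**Table 2:** Notation.

| Notation | Meaning |
|---|---|
| $\omega$, $\chi_a$ | $\omega=e^{2\pi\mathrm i/p}$ and $\chi_a(y)=\omega^{\langle a,y\rangle}$ on $\mathbb Z_p^n$ |
| $\widehat f(a)$ | $\mathbb E_y\big[f(y)\overline{\chi_a(y)}\big]$ for uniform $y$ |
| $\lvert k\rvert$, for $k\in\mathbb Z_p$ | distance from $k$ to the nearest multiple of $p$ |
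| $\ell(k)$ | number of integers $j\ge0$ with $2^j\le\lvert k\rvert$ |
| $\ell(b)$, for $b\in\mathbb Z_p^n$ | $\sum_i\ell(b_i)$ |
| $f^{\le D}$ | $\sum_{\ell(b)\le D}\widehat f(b)\chi_b$ |
| $\mathbf 1$ | the vector $(1,\dots,1)$ |
| line | a set $\{a+k\mathbf 1:k\in\mathbb Z_p\}$ |

Note that $\ell(-b)=\ell(b)$, so $f^{\le D}$ is real whenever $f$ is. For each $l\ge1$, at most $2^l$ residues $k$ have $\ell(k)=l$, and they satisfy $2^{l-1}\le|k|<2^l$.

**Lemma 7.** *If $I$ is a finite interval of integers and $k\in\mathbb Z_p\setminus\{0\}$, then $\big|\sum_{u\in I}\omega^{ku}\big|\le p/(2|k|)$.*

*Proof.* The geometric sum has modulus at most $1/\sin(\pi|k|/p)$, and $\sin z\ge2z/\pi$ on $[0,\pi/2]$. □

**Lemma 8.** *A forest or cascade with accuracy at least $\alpha>1/p$ has $L\ge\max\{m+1,\alpha p\}$ leaves.*

*Proof.* If some coordinate is never tested, the prediction is independent of $c(x)$ and the accuracy is $1/p$. So there are at least $m$ internal nodes, and $L\ge m+1$. Every prediction is the label of a leaf and $c(x)$ is uniform, so $\alpha\le L/p$. □

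**Lemma 9.** *Let $h:\mathbb Z_p^m\to\mathbb Z_p$ and $W\ge1$. Suppose that real functions $(P_r)_{r\in\mathbb Z_p}$ satisfy $\|P_r\|_\square\le W$, and $P_{h(x)}(x)\ge P_r(x)+1$ for all $x$ and $r\ne h(x)$. Then a forest with $(mpW)^{O(1)}$ leaves has $h(x)$ as its unique winner at every $x$.*

*Proof.* Take optimal expansions $P_r=\sum_Rw_{r,R}\mathbb I_R$ and put $w'_{r,R}=w_{r,R}+\max_s|w_{s,R}|$. These weights are nonnegative and give the same score differences. Their total $W'$ satisfies $0<W'\le2p^2W$.

Draw $(r,R)$ with probability $w'_{r,R}/W'$, and draw an independent uniform label $s$. The tree that outputs $r$ on $R$ and $s$ elsewhere needs at most $2m+1$ leaves. Its probability of voting for a given label $r'$ at $x$ is $P_{r'}(x)/W'$ plus a term independent of $r'$.

Take $K=\lceil2W'^2(m+2)\ln p\rceil$ independent trees. By Hoeffding's inequality, a given label other than $h(x)$ ties or beats $h(x)$ at a given $x$ with probability at most $e^{-K/(2W'^2)}\le p^{-m-2}$. A union bound over inputs and labels finishes the proof. □

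## B COMPLETE PROOFS FOR THEOREM 4

We begin with the choice of frequencies. Call $A\subseteq\mathbb Z_p^n$ *$D$-separated* if
$$a'\ne a+b+k\mathbf 1\quad\text{whenever}\quad a,a'\in A,\ \ \ell(b)\le D,\ \ k\in\mathbb Z_p\setminus\{0\}.$$
Let $\mu(n,D)$ be the largest value of $|A|/p^{n-1}$ over such sets. There are $p^{n-1}$ lines, and $A$ meets each at most once.

**Lemma 10.** *Let $n\ge1$, $p\ge2$ and $D\ge1$.*

1. *We have $\mu(n,D)\ge1-1200D/\sqrt n$.*
2. *If $\sqrt n\le D\le n/800$, then $\mu(n,D)\ge\exp(-25000D^2/n)$.*

*Proof.* In Steps 1–3, let $0<\lambda\le1/2$ satisfy $\lambda^2n\ge16$. Put
$$\theta=60\lambda D,\qquad\sigma=4e^{-\lambda^2n/5}\le1/2.$$

**Step 1: a random weight.** For $1\le i\le n$ and each integer $j\ge0$ with $2^j\le p$, draw $\xi_{ij}$ uniformly from $\{0,\dots,\lceil p/2^j\rceil-1\}$ and $\varphi_{ij}$ uniformly from $[0,2\pi)$, all independently. Define
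$$v(a)=\prod_{i,j}\frac{1+\lambda\cos(2\pi\xi_{ij}a_i/p+\varphi_{ij})}{\sqrt{1+\lambda^2/2}}>0.$$
Translating $a$ only shifts the uniform phases, so the law of $v$ is translation invariant. Integrating over the phases gives $\mathbb E\,v(a)^2=1$ and
$$\mathbb E\big[v(a)v(a+k\mathbf 1)\big]=\prod_{i,j}\frac{1+(\lambda^2/2)\,\mathbb E\cos(2\pi\xi_{ij}k/p)}{1+\lambda^2/2}.$$
Every factor lies in $(0,1]$. If $2^j\le|k|$, Lemma 7 bounds the expected cosine by $2^j/(2|k|)\le1/2$. The factor is then at most $1-2\lambda^2/9\le e^{-\lambda^2/5}$. There are $n\ell(k)$ such factors. Writing $v_*(a)=\max_{k\ne0}v(a+k\mathbf 1)$, we obtain
$$\mathbb E\big[v(a)v_*(a)\big]\le\sum_{k\ne0}e^{-\lambda^2n\ell(k)/5}\le\sum_{l\ge1}\big(2e^{-\lambda^2n/5}\big)^l\le\sigma.\tag{2}$$

The weight also varies slowly. For $k\ne0$, splitting the following sum at $j=\ell(k)$ gives
$$\sum_{j\ge0}\min\{2,\,2\pi|k|2^{-j}\}\le2\ell(k)+4\pi\le15\ell(k).$$
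The map $z\mapsto\ln(1+\lambda z)$ is $2\lambda$-Lipschitz on $[-1,1]$, and $\xi_{ij}<p/2^j$. Hence, whenever $\ell(b)\le D$,
$$\big|\ln v(a+b)^2-\ln v(a)^2\big|\le4\lambda\sum_{i,j}\min\{2,\,2\pi|b_i|2^{-j}\}\le\theta.\tag{3}$$

**Step 2: a stable winner on each line.** With $z_+=\max\{z,0\}$, define
$$g=(v^2-v_*^2)_+,\qquad g^-=(e^{-\theta}v^2-e^{\theta}v_*^2)_+.$$
The function $g$ is positive at no more than one point of each line. By Eq. (3),
$$g(a+b)\ge g^-(a)\quad\text{whenever}\quad\ell(b)\le D.\tag{4}$$
The expectations $\mathbb Eg(a)$ and $\mathbb Eg^-(a)$ do not depend on $a$. Since $(y^2-z^2)_+\ge y^2-yz$ for $y,z\ge0$, Eq. (2) yields
$$1/2\le1-\sigma\le\mathbb Eg\le1,\qquad\mathbb Eg^-\ge e^{-\theta}-\sigma.$$
Moreover, $g-g^-\le2v^2\sinh\theta$. This is clear where $g=0$. Elsewhere $v_*<v$ and $g-g^-\le(1-e^{-\theta})v^2+(e^\theta-1)v_*^2$. Consequently,
$$\frac{\mathbb Eg^-}{\mathbb Eg}\ge\max\{1-4\sinh\theta,\ e^{-\theta}-\sigma\}.\tag{5}$$

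**Step 3: selecting the set.** Let $M$ be a deterministic upper bound on $g$. In rounds $s=1,2,\dots$, draw an independent copy $(g_s,g_s^-)$ of $(g,g^-)$ and an independent uniform $U_s\in(0,M)$. A line is *captured* in the first round in which one of its points $a$ has $g_s(a)>U_s$. This point is unique. We put it in $A$ if also $g_s^-(a)>U_s$.

In each round, an uncaptured line is captured with probability $p\,\mathbb Eg/M>0$, and contributes a point to $A$ with probability $p\,\mathbb Eg^-/M$. Thus all lines are captured almost surely, and $\mathbb E|A|=p^{n-1}\,\mathbb Eg^-/\mathbb Eg$.

To check separation, let $a,a'\in A$ satisfy $a'=a+b+k\mathbf 1$ with $\ell(b)\le D$. By symmetry, assume that $a$ was selected in round $s$ and $a'$ no earlier. Eq. (4) gives $g_s(a+b)>U_s$. So the line of $a'$ is captured in round $s$, at the point $a+b$. Hence $a'=a+b$ and $k=0$. It follows that $\mu(n,D)$ is at least the right side of Eq. (5).

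**Step 4: choosing $\lambda$.** For the first conclusion we may assume $1200D<\sqrt n$. Take $\lambda=4/\sqrt n\le1/2$. Then $\theta=240D/\sqrt n<1/5$, and $4\sinh\theta\le5\theta=1200D/\sqrt n$.

For the second conclusion take $\lambda=400D/n\le1/2$, and write $u=D^2/n\ge1$. Then $\lambda^2n\ge16$ and
$$e^{-\theta}-\sigma=e^{-25000u}\big(e^{1000u}-4e^{-7000u}\big)\ge e^{-25000u}.\qquad\square$$

The next lemma turns separated sets into error bounds. Let $H_r=\{y\in\mathbb Z_p^n:\sum_iy_i=r\}$.

**Lemma 11.** *Let $n\ge1$, and let $q:\mathbb Z_p^n\to\mathbb R$ satisfy $q=q^{\le D}$. For distinct $r,s\in\mathbb Z_p$, the set*
$$E=\{y\in H_r:q(y)\le0\}\cup\{y\in H_s:q(y)\ge0\}$$
*has at least $\mu(n,D)\,p^{n-1}$ elements.*

*Proof.* Let $A$ be $D$-separated, and suppose that $|E|<|A|$. Characters are linearly independent, so some nonzero $F=\sum_{a\in A}F_a\chi_a$ vanishes on $E$.

Let $G$ be either $|F|^2$ or $q|F|^2$. Each frequency of $G$ has the form $a+b-a'$ with $a,a'\in A$ and $\ell(b)\le D$. Thus $\widehat G(-k\mathbf 1)=0$ for $k\ne0$. For every $j\in\mathbb Z_p$ we have $\mathbb I_{H_j}=p^{-1}\sum_k\omega^{-kj}\chi_{k\mathbf 1}$, so
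$$\mathbb E\big[G\,\mathbb I_{H_j}\big]=\widehat G(0)/p.$$
Taking $G=|F|^2$ shows that $F$ is nonzero somewhere on each $H_j$. Since $F$ vanishes on $E$, the sum of $q|F|^2$ is then positive over $H_r$ and negative over $H_s$. Taking $G=q|F|^2$ shows that these sums are equal, a contradiction. □

We next reduce rectangles to frequencies with few digits. A rectangle of large volume can still have many high frequencies, if it omits a thin boundary layer in many coordinates. The following restriction removes this obstacle.

Draw $u\in\mathbb Z_p^m$ and $y\in\{0,\dots,p-1\}^{\lfloor m/2\rfloor}$ uniformly and independently. Set
$$x_{2i-1}=\big(u_{2i-1}+\lfloor y_i/2\rfloor\big)\bmod p,\qquad x_{2i}=\big(u_{2i}+\lceil y_i/2\rceil\big)\bmod p,\tag{6}$$
and set $x_m=u_m$ if $m$ is odd. Then $x$ is uniform and $c(x)\equiv c(u)+\sum_iy_i\pmod p$.

Call pair $i$ *free* if both integer sums in Eq. (6) are at most $p-1$ for every value of $y_i$. This event depends only on $(u_{2i-1},u_{2i})$. Both increments are at most $p/2$, so it has probability at least $1/4$.

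The restriction $\rho$ records $u$ and the values $y_i$ of all pairs that are not free. Let $n$ be the number of free pairs. A function $f$ of $x$ becomes a function $f_\rho$ on $\mathbb Z_p^n$. For $m\ge2$, the variable $n$ is binomial with mean at least $m/12$. Chebyshev's inequality gives
$$\Pr[n<m/24]\le48/m,\tag{7}$$
which is also trivially true for $m=1$.

**Lemma 12.** *For every $f:\mathbb Z_p^m\to\mathbb R$ and $D\ge0$,*
$$\mathbb E_\rho\,\mathbb E_y\big|f_\rho-f_\rho^{\le D}\big|^2\le\|f\|_\square^2\,e^{-D/6}.$$

*Proof.* Define $\Psi(\phi)=\sum_b|\widehat\phi(b)|^2(6/5)^{\ell(b)}$. We claim that $\mathbb E_\rho\Psi((\mathbb I_R)_\rho)\le1$ for every rectangle $R$. The functional $\Psi$ is multiplicative over disjoint sets of variables, and different pairs are restricted independently. An unpaired coordinate contributes a factor of at most one. So it suffices to treat one pair.

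Let $\nu$ be the density of the corresponding two-dimensional rectangle, and let $\phi(y_i)$ be its indicator after the substitution in Eq. (6). For each fixed $y_i$ we have $\Pr_u[\phi(y_i)=1]=\nu$.

If the pair is not free, its contribution to $\Psi$ is $\phi(y_i)$. If it is free, both coordinates are nondecreasing in $y_i$, so $\phi$ is the indicator of an interval. Lemma 7 then gives $|\widehat\phi(b)|^2\le4^{-\ell(b)}$ for $b\ne0$. By Parseval's identity,
$$\Psi(\phi)-\mathbb E_{y_i}\phi=\sum_{b\ne0}|\widehat\phi(b)|^2\big((6/5)^{\ell(b)}-1\big)\le\sum_{l\ge1}2^{-l}\big((6/5)^l-1\big)=\frac12.$$
This difference is zero if $\phi(0)=\phi(p-1)=1$, because $\phi$ is then constant. That condition fails with probability at most $2(1-\nu)$ over $u$. Since being free does not depend on $y_i$, the expected contribution of the pair is at most $\nu+\frac12\cdot2(1-\nu)=1$. This proves the claim.

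Parseval's identity and $\ln(6/5)>1/6$ now bound the expected squared truncation error of $\mathbb I_R$ by $e^{-D/6}$. For general $f$, apply the triangle inequality in $L^2(\rho,y)$ to an optimal rectangle expansion. □

For distinct labels $r,s$, define
$$\operatorname{err}_{r,s}(f)=\Pr[f(x)<0\mid c(x)=r]+\Pr[f(x)>0\mid c(x)=s].$$

**Lemma 13.** *There is an absolute constant $t_0\ge3$ with the following property. Let $f:\mathbb Z_p^m\to\mathbb R$ satisfy $|f|\ge1$ everywhere and $\|f\|_\square\le W$, and let $r\ne s$.*

1. *We have $\operatorname{err}_{r,s}(f)\ge1-O\big(\ln(mpW)/\sqrt m\big)$.*
2. *If $t_0\le\tau\le m$ and $\operatorname{err}_{r,s}(f)\le e^{-\tau}$, then $\ln(pW)=\Omega(\sqrt{m\tau})$.*

*Proof.* Note that $W\ge1$. Call $x$ *bad* if $c(x)=r$ and $f(x)<0$, or if $c(x)=s$ and $f(x)>0$. Then $\operatorname{err}_{r,s}(f)=p\Pr[x\text{ is bad}]$.

Fix $\rho$ with $n\ge1$. The labels $r$ and $s$ correspond to two distinct values of the sum of the free variables. Apply Lemma 11 to these values and to $q=f_\rho^{\le D}$. Each point of the resulting set $E$ is bad or satisfies $|f_\rho-q|\ge1$. Averaging over $\rho$, Markov's inequality and Lemma 12 give
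$$\operatorname{err}_{r,s}(f)\ge\mathbb E_\rho\big[\mu(n,D)\,\mathbb I\{n\ge m/24\}\big]-pW^2e^{-D/6}.\tag{8}$$

For the first conclusion take $D=6\ln(mpW^2)\ge1$. By Eq. (7) and Lemma 10,
$$\operatorname{err}_{r,s}(f)\ge1-\frac{49}{m}-\frac{1200\sqrt{24}\,D}{\sqrt m}.$$

For the second conclusion put $C_1=24\cdot25000$, $t_0=(12C_1)^2$ and $D=\sqrt{m\tau}/(12C_1)$. Whenever $n\ge m/24$, we have
$$\sqrt n\le\sqrt m\le D\le m/(12C_1)\le n/800.$$
Also $m\ge t_0\ge96$. Thus Eqs. (7) and (8) and Lemma 10 imply
$$\operatorname{err}_{r,s}(f)\ge\tfrac12e^{-C_1D^2/m}-pW^2e^{-D/6}.$$
Our choice of $D$ satisfies $C_1D^2/m\le\min\{D/12,\tau/2\}$. If $4pW^2\le e^{D/12}$, then
$$\operatorname{err}_{r,s}(f)\ge\tfrac14e^{-C_1D^2/m}\ge\tfrac14e^{-\tau/2}>e^{-\tau},$$
contrary to the hypothesis. Therefore $(pW)^3\ge4pW^2>e^{D/12}$. □

**Proof of Theorem 4.** Consider a forest with $L$ leaves and error at most $\epsilon<1-1/p$. Lemma 8 gives $L\ge\max\{m+1,\alpha p\}\ge2$. This accounts for the term $\ln(\alpha mp)$ in the first conclusion. When $\epsilon\le1/3$ it gives $p\le3L/2\le L^2$, which accounts for the term $\ln p$ in the second.

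**Step 1: pairwise comparisons.** Uniform tie-breaking can be realized by a uniformly random priority order on the labels. Fix an order for which the error is at most $\epsilon$. Let $\alpha_r$ be the resulting accuracy conditional on $c(x)=r$. The average of the $\alpha_r$ is at least $\alpha$.

Let $V_r(x)$ count the votes for $r$. For $r\ne s$, put $f_{rs}=2(V_r-V_s)\pm1$, with the plus sign when $r$ has priority over $s$. Then $|f_{rs}|\ge1$ and $\|f_{rs}\|_\square\le2L+1\le3L$. At each input, the relation $f_{rs}>0$ is a total order on the labels, and its first element is the prediction.

**Step 2: the first conclusion.** Let $k=\min\{p,\lceil2/\alpha\rceil\}$. Then $k\le3/\alpha$ and $\alpha-1/k\ge\eta/2$. Let $S$ consist of $k$ labels with the largest $\alpha_r$. For $r\in S$, the indicator that $r$ ranks first within $S$ is
$$I_r=\prod_{s\in S\setminus\{r\}}\frac{1+\operatorname{sgn}f_{rs}}2=2^{1-k}\sum_{T\subseteq S\setminus\{r\}}\operatorname{sgn}\prod_{s\in T}f_{rs}.\tag{9}$$
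Each product $f=\prod_{s\in T}f_{rs}$ satisfies $|f|\ge1$ and $\|f\|_\square\le W:=(3L)^k$. Since $mp\le L^2/\alpha$, we have $\ln(mpW)=O(\alpha^{-1}\ln L)$. For every label $r'\ne r$, the first conclusion of Lemma 13 gives
$$\mathbb E[\operatorname{sgn}f\mid c=r]-\mathbb E[\operatorname{sgn}f\mid c=r']=2\big(1-\operatorname{err}_{r,r'}(f)\big)\le\Delta,\qquad\Delta=O\Big(\frac{\ln L}{\alpha\sqrt m}\Big).$$
The left side is zero for $r'=r$. Averaging over all $r'$, and over $T$ in Eq. (9), yields
$$\alpha_r\le\mathbb E[I_r\mid c=r]\le\mathbb E I_r+\Delta.$$
Now average over $r\in S$ and use $\sum_{r\in S}I_r=1$. We obtain $\alpha\le1/k+\Delta$. Hence $\Delta\ge\eta/2$, that is, $\ln L=\Omega(\alpha\eta\sqrt m)$.

**Step 3: the second conclusion.** Let $\epsilon\le1/3$, so that $\alpha\eta\ge1/9$. If $t<2t_0$, Step 2 already gives $\ln L=\Omega(\sqrt{mt})$. Otherwise, let $r,s$ be two labels with the largest conditional accuracies. Then
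$$\operatorname{err}_{r,s}(f_{rs})\le(1-\alpha_r)+(1-\alpha_s)\le2\epsilon\le2e^{-t}\le e^{-t/2}.$$
Lemma 13 with $\tau=t/2$ gives $\ln(3pL)=\Omega(\sqrt{mt})$. Since $3pL\le L^5$, the theorem follows. □

## C COMPLETE PROOFS FOR THEOREM 5

We first replace the input sum by a congruent integer with smaller spread. Fix an integer $1\le d\le m$. Split the coordinates into $N=\lceil m/d\rceil$ blocks $B$ of size at most $d$. Put $Q=\min\{p,d\}$ and $z_i=\lfloor Qx_i/p\rfloor$, and define
$$Y=\sum_BY_B,\qquad Y_B=\sum_{i\in B}x_i-p\Big\lfloor\frac1Q\sum_{i\in B}z_i\Big\rfloor.\tag{10}$$
Then $Y\equiv c(x)\pmod p$. We need two further properties.

First, $Y_B/p$ equals $\sum_{i\in B}(x_i/p-z_i/Q)$ plus a fractional part. This sum is zero if $Q=p$ and lies in $[0,1)$ if $Q=d$. Thus $Y/p$ is a sum of $N$ independent variables in $[0,2)$.

Second, $\|x_i/p\|_\square\le1$, because $x_i=\sum_{j=1}^{p-1}\mathbb I\{x_i\ge j\}$. The floor in Eq. (10) lies in $[0,|B|]$ and is constant on each cell of a partition into at most $Q^d$ rectangles. Therefore
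$$\|Y/p\|_\square\le2mQ^d.\tag{11}$$

**Lemma 14.** *Let $a,k$ be integers with $|a|\le10mp$ and $1\le k\le5m$, and let $J=\{a,\dots,a+kp-1\}$. There is a forest whose unique winner at every input is the residue of the point of $J$ nearest to $Y$. Its number of leaves $L$ satisfies*
$$\ln L=O\Big(k\ln\frac{200mQ^d}{k}+\ln(mp)\Big).$$

*Proof.* For $r\in\mathbb Z_p$, define
$$G_r=\prod_{y\in J,\ y\equiv r}\frac{Y-y}{p},\qquad\Gamma=\frac{(k-1)!}{2^{k-1}p}.$$
Fix an input and let $r^*$ be the required winner. We claim that $|G_r|\ge|G_{r^*}|+\Gamma$ for all $r\ne r^*$.

- Suppose that $Y\in J$. Then $G_{r^*}=0$. The $k$ factors of $G_r$ form a progression with difference one. The smallest has absolute value at least $1/p$. For $i\ge1$, the $(i+1)$-st smallest has absolute value at least $i/2$, since any $i+1$ terms span a length of at least $i$. Hence $|G_r|\ge\Gamma$.
- Suppose that $Y<a$. Then $r^*\equiv a$. For $r\equiv a+j$ with $0\le j<p$,
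$$|G_r|=\prod_{i=0}^{k-1}\Big(\frac{a-Y+j}{p}+i\Big).$$
All factors are positive and increase with $j$. For $j\ge1$, the increase in the factor $i=0$ alone gives $|G_r|-|G_{r^*}|\ge(k-1)!/p\ge\Gamma$.
- The case $Y>a+kp-1$ is symmetric.

It follows that $G_r^2\ge G_{r^*}^2+\Gamma^2$. So the scores $P_r=-G_r^2/\Gamma^2$ have the margin required by Lemma 9.

Every $y\in J$ has absolute value at most $15mp$. By Eq. (11), each factor of $G_r$ has rectangle norm at most $17mQ^d$. Using $(k-1)!\ge(k/(2e))^k$, we get
$$\|P_r\|_\square\le p^2\big(200mQ^d/k\big)^{2k}.$$
Lemma 9 now gives the forest. □

**Proof of Theorem 5.** Given $1\le u\le m$, we choose the block size by
$$\Lambda=\log_2(2u),\qquad\kappa=\log_2\big(1+\min\{p,\Lambda\}\big),\qquad d=\lfloor\Lambda/\kappa\rfloor.$$
Since $1\le\kappa\le\Lambda\le m$, we have $1\le d\le\Lambda\le m$ and $d\ge\Lambda/(2\kappa)$. Also $Q\le2^\kappa$. Hence
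$$Q^d\le2^\Lambda,\qquad\frac m\Lambda\le N\le\frac{4m\kappa}\Lambda,\qquad\Lambda\sqrt N\le2\gamma_p(u)\sqrt m.\tag{12}$$

**Step 1: the second conclusion.** Here $1\le t\le m$. If $t=m$, take $d=1$, $a=0$ and $k=m$. Then $Q=1$, and $Y=\sum_ix_i$ always lies in $J$. Lemma 14 gives an exact forest with $\ln L=O(m+\ln p)$.

Otherwise $\epsilon=e^{-t}$. Take $u=m/t$ and $h=2\sqrt{Nt}$. Hoeffding's inequality gives
$$\Pr\big[|Y-\mathbb EY|\ge hp\big]\le2e^{-h^2/(2N)}=2e^{-2t}\le\epsilon.$$
Let $a=\lfloor\mathbb EY-hp\rfloor+1$ and $k=\lceil2h\rceil\le5\sqrt{Nt}$. These satisfy the hypotheses of Lemma 14. The window $J$ contains every integer at distance less than $hp$ from $\mathbb EY$, so the forest has error at most $\epsilon$.

By Eq. (12), $m/k\le\sqrt{\Lambda m/t}\le2^\Lambda$. Therefore
$$\ln L=O\big(k\Lambda+\ln(mp)\big)=O\big(\gamma_p(m/t)\sqrt{mt}+\ln p\big).$$

**Step 2: the first conclusion.** If $\eta>1/32$, the claim follows from Step 1 at error $1/3$. Assume $\eta\le1/32$, and take
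$$u=m,\qquad M=\lceil4\sqrt N\rceil,\qquad k=\max\{4,\lceil32\eta M\rceil\}\le M\le4m.$$
Choose $a$ uniformly from the $4Mp$ consecutive integers starting at $\lfloor\mathbb EY\rfloor-2Mp$. Every choice satisfies the hypotheses of Lemma 14.

Fix an input, and let $w$ be the number of choices of $a$ for which $Y\in J$. All of these give the correct prediction. The remaining choices form at most two intervals. When $a>Y$, the prediction is correct exactly if $a\equiv Y$. When $a\le Y-kp$, it is correct exactly if $a\equiv Y+1$. So the number of correct choices is at least
$$w+\frac{4Mp-w}{p}-2\ge4M+\frac w2-2.$$

We have $\operatorname{Var}(Y/p)\le N$. By Chebyshev's inequality, $|Y-\mathbb EY|\le Mp$ with probability at least $3/4$, and in that event $w=kp$. Since $kp\ge8$, the accuracy averaged over $a$ is at least
$$\frac1p+\frac{3kp/8-2}{4Mp}\ge\frac1p+\frac{k}{32M}\ge\frac1p+\eta.$$
Some fixed $a$ attains this accuracy. Finally, $k=O(1+\eta\sqrt N)$ and $\Lambda=\log_2(2m)$. Lemma 14 and Eq. (12) give
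$$\ln L=O\big(k\Lambda+\ln(mp)\big)=O\big(\gamma_p(m)\,\eta\sqrt m+\ln(mp)\big).\qquad\square$$
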